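\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Cal}{\mathcal{C}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{How Many Deadlines Does a Forecaster Need?\\
\normalsize Between Summarized and Unrestricted Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A forecaster who searches privately for evidence about a binary event can be easier to motivate when he may report at any time than when he reports once. How many reporting dates does it take to capture this advantage? I study the Poisson learning model of Li and Libgober, with deterministic contracts and a per-period arrival probability of at most one half. To sustain $T$ periods of search with $k$ reporting dates, the cap on rewards must grow, relative to unrestricted reporting, by a factor whose worst case over environments is of order $\min\{T,(T/k)^2\}$. Dates arranged in consecutive pairs attain this rate. With evenly spaced dates, the worst-case factor grows exponentially in $T/k$ until it reaches order $T$, the same as with a single report. I also determine the worst case, up to absolute constants, under every smaller bound on the arrival probability.
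\end{abstract}

\noindent{\small\textbf{Keywords---} Scoring rules, reporting frequency, deadlines, Poisson learning.}

\noindent{\small\textbf{JEL---} D82, D83, D86}

\section{Introduction}

\subsection{Overview}

\citet{LL} compare two ways of paying an expert who learns over time. Under \emph{summarized advice} he reports once, at the end, and is paid by a scoring rule. Under \emph{unrestricted advice} he may report in any period, and rewards can be withdrawn as time passes. They show that the two induce the same effort under several learning technologies, and that unrestricted advice can induce strictly more when signals are noisy and beliefs drift slowly.

Many engagements lie between these extremes. An analyst may report to a committee that meets a handful of times, and the terms on offer change only at those meetings. This paper asks what such a calendar costs. With $k$ reporting dates, how much larger must the prize be to obtain the effort that unrestricted advice obtains? And where should the dates go?

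One might expect that $k$ evenly spaced dates cut a long incentive problem into $k$ short ones, so that the required prize falls like $1/k$. This is wrong about both the rate and the spacing. The short problems are linked, because an expert who has found nothing is tempted to quit and take an offer just before it expires.

\subsection{Model Summary}

An agent can work in each of $T$ periods to look for a signal about a binary state. Effort and signals are private, and the search ends when a signal arrives. In either state, the arrival probability per period is at most $\lambda\le 1/2$. The designer commits to a deterministic contract whose rewards depend on the agent's report, its date, and the realized state. Rewards lie between zero and a cap, called the \emph{budget}.

The \emph{premium} of a calendar is the smallest budget that sustains search for all $T$ periods on that calendar, divided by the smallest budget that does so under unrestricted advice. Equivalently, at a fixed budget, it is the factor by which the calendar lowers the highest effort cost that can be overcome.

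\subsection{Results and Intuition}

Take $\lambda=1/2$ first. Theorems \ref{thm:upper} and \ref{thm:worst} show that the premium of the best calendar with $k$ dates, in the worst case over priors and learning technologies, is within constant factors of
\[
\min\{T,\ (T/k)^2\}.
\]
So the worst-case premium of a scoring rule is of order $T$. The first $\sqrt T$ dates improve on this by at most a constant factor, and from there the premium falls with the square of the number of dates.

The calendar that achieves this rate consists of \emph{pairs of consecutive dates}. Theorem \ref{thm:even} shows that some clustering is necessary. If dates are evenly spaced $d$ periods apart, the worst-case premium is exponential in $d$ until it reaches order $T$. An evenly spaced calendar therefore needs at least order $T/\log T$ dates to improve on the worst case of a scoring rule by more than a constant factor.

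Here is the reason for the pairs. The agent works because a signal might change which offer he prefers, so the menu needs a choice that is close at his current belief. That belief drifts while he finds nothing. Covering $d$ periods can take $d$ such choices, each of which occupies part of the budget. A deadline lets the designer withdraw them and use the budget again. By then, however, the belief has moved past all of them, on average by about $d/2$ steps. Together they are worth order $d^2$ to an agent who quits at the deadline.

To keep him, the designer must promise a comparable gain from continuing. The gain has to come soon, since the search is unlikely to last. She therefore offers a very high-stakes choice immediately after the deadline. Left in place, this choice would become a still greater temptation at the next deadline. The second date of the pair removes it while it is still worthless to an agent without a signal.

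Theorem \ref{thm:worst} also covers every smaller $\lambda$, with constants that do not depend on $\lambda$. When periods are short, what matters is $\Lambda=\lambda T$, the horizon measured in mean waiting times at the fastest permitted arrival rate. For $\Lambda\ge 1$, a scoring rule has worst-case premium of order $\Lambda$, and order $\Lambda^2$ dates are necessary and sufficient for a bounded worst-case premium. Finally, Corollary \ref{cor:tail} limits the scope for large premiums: a scoring rule's premium is at most of order $1+\log(1/p)$, where $p$ is the probability that the full search finds nothing.

\subsection{Related Literature}

The closest work is \citet{LL}. I use their model, their reductions to shrinking menus and stopping strategies, and their theorem for stationary environments. Two ideas below also come from that paper. One is to move the kink of a scoring rule along with the agent's belief, as their myopic-incentive contract does. The other is to bound rewards after a signal by interpolating the payoffs of agents without one, as in their Theorem 1. They prove that a gap between static and dynamic contracts can exist, and show that its value to a decision maker can be large. They do not bound the budget needed to close it or consider intermediate calendars, and I know of no other work that does.

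Scoring rules that reward effort are studied by \citet{Osband} and \citet{NNW}, among others. \citet{LHSW} show that, for a single effort decision and bounded rewards, a rule with one kink at the prior is optimal. They and \citet{CY} also design rules that must serve many priors at once. The fact that a bounded rule has limited curvature to spread across beliefs is central to those papers, and it drives the case $k=1$ of my lower bound. The new issue here is the cost of \emph{reusing} curvature. \citet{HSLW} measure approximation by budget inflation in a model with many tasks. The representation of scoring rules as mixtures of binary choices is due to \citet{Schervish}.

Dynamic contracts with experts appear in \citet{GM}, \citet{DPS} and \citet{CL}. In a model with contractible success, \citet{HLi} shows that pay need not depend on reports of conclusive private findings. The timing of reviews is the subject of \citet{VMS}, \citet{BK} and \citet{CKLT}; the last of these also traces the value of an interim date to a cap on rewards. In those three papers a review gives the principal evidence about the agent. Here a reporting date gives her nothing verifiable, and serves only to let offers expire.

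\section{Model}

\subsection{Information Acquisition}

The state is $\theta\in\{0,1\}$, with prior $D=\Pr[\theta=1]\in(0,1)$. In each period $t\in\{1,\dots,T\}$ the agent may work at cost $c>0$. If he works, a signal $s$ from a finite set $S$ arrives with probability $\lambda^s_\theta$, after which there is nothing more to learn. Put $\lambda_\theta=\sum_s\lambda_\theta^s$ and label the states so that $\lambda_0\le\lambda_1$. I assume that $\lambda^s_0\neq\lambda^s_1$ for some $s$. An \emph{environment} consists of $D$, $c$ and the arrival probabilities. For $\lambda\in(0,1/2]$, let $\Env(\lambda)$ be the set of environments with $\lambda_1\le\lambda$.

It is convenient to record an event by its joint probabilities with the two states. With $q_\theta=1-\lambda_\theta$, the events ``no signal in $t$ periods of work'' and ``signal $s$ in period $t$'' are
\[
x_t=(a_t,b_t)=\big((1-D)q_0^t,\ Dq_1^t\big),\qquad
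y_t^s=(a_{t-1}\lambda_0^s,\ b_{t-1}\lambda_1^s).
\]
Write $p_t=a_t+b_t$ for the probability of no signal, $\mu_t=b_t/p_t$ for the resulting belief, and $o_t=b_t/a_t$ for its odds. Then $o_t=\gamma^t o_0$, where $\gamma=q_1/q_0\in[1/2,1]$. These definitions make sense for $t>T$ as well.

\subsection{Contracting}

A contract with budget $B$ is a sequence of nonempty compact menus
\[
[0,B]^2\supseteq\M_1\supseteq\dots\supseteq\M_T .
\]
The agent makes one irrevocable choice. If he takes $r=(r_0,r_1)\in\M_t$ at the end of period $t$, he receives $r_\theta$ once the state is revealed. He maximizes expected reward less effort costs, without discounting, and breaks ties toward more effort. Let
\[
h_t(x)=\max_{r\in\M_t}r\cdot x,\qquad h_0=h_1 .
\]

Nested menus are without loss because the agent can wait. He also has a best response that works from period 1 until a signal arrives or a fixed \emph{stopping time} is reached, because effort can be moved earlier at no loss \citep[Lemmas 1 and 2]{LL}. A contract \emph{implements full effort} if this stopping time is $T$. Define
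\[
V_T=h_T(x_T),\qquad V_{t-1}=V_t+\sum_s h_t(y_t^s)-cp_{t-1},
\]
so that $V_t/p_t$ is the value of continuing to the end after $t$ periods without a signal. Full effort is implemented if and only if
\begin{equation}
V_t\ge h_t(x_t)\qquad\text{for all }0\le t\le T. \tag{IC}\label{IC}
\end{equation}

\subsection{Reporting Calendars}

\begin{definition}[Calendars and Premiums]
A \emph{calendar} is a set of dates $\Cal=\{t_1<\dots<t_k=T\}$. Its \emph{gaps} are the numbers $t_i-t_{i-1}$, where $t_0=0$. A contract \emph{uses} $\Cal$ if $\M_t=\M_{t+1}$ whenever $t\notin\Cal$. Let $B_\Cal$ be the infimum of the budgets of contracts that use $\Cal$ and implement full effort. Let $B_k$ be the minimum of $B_\Cal$ over calendars with at most $k$ dates, and let $B^*=B_T$. The \emph{premium} of $\Cal$ is $B_\Cal/B^*$.
\end{definition}

Under such a contract the agent loses nothing by holding his report until the next date in $\Cal$. Thus $B_1$ is the budget required by summarized advice, and $B^*$ is the budget required by unrestricted advice.

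\medskip
\noindent\textbf{Main Question:} \emph{How large can $B_k/B^*$ be, and which calendars keep it small?}
\medskip

I write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. These constants never depend on $T$, $k$, $\lambda$ or the environment.

\section{The Structure of Incentives}\label{sec:structure}

If $\lambda_0=\lambda_1$, a scoring rule induces as much effort as any contract with the same budget \citep[Theorem 2]{LL}, so every premium is 1. In this section and in the proofs of the upper bounds, I therefore assume $\gamma<1$ and put $v=1-\gamma$.

\subsection{Gains and Drops}

For a function $h$ on $\mathbb R^2_+$, define the \emph{gain} from work in period $t$ by
\[
J_t(h)=h(x_t)+\sum_s h(y_t^s)-h(x_{t-1}).
\]
The gain is linear in $h$. Since $x_{t-1}=x_t+\sum_s y^s_t$, it vanishes when $h$ is linear and is nonnegative when $h$ is the value of a menu. Backward induction gives
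\begin{equation}\label{eq:slack}
V_t-h_t(x_t)=\sum_{u=t+1}^T\big[J_u(h_u)-cp_{u-1}\big]-\sum_{u=t}^{T-1}(h_u-h_{u+1})(x_u).
\end{equation}
Call $(h_u-h_{u+1})(x_u)$ the \emph{drop} at date $u$. It measures what an agent without a signal gives up by letting that date pass. By \eqref{eq:slack}, each drop must be made good by gains in \emph{later} periods.

\subsection{Options and Ladders}

\emph{Option $j$} lets the agent choose between a reward of 1 in state 1 and a sure reward of $\mu_j$. It has budget 1, and its value is
\[
\beta_j(a,b)=\max\{b,\ \mu_j(a+b)\}=b+(1-\mu_j)\psi_j(a,b),\qquad \psi_j(a,b)=(o_ja-b)^+ .
\]
Note that $\beta_j$ is nonincreasing in $j$, and that $\beta_j(x_t)=b_t$ for all $j\ge t$. Hence replacing option $t$ by a later option at date $t$ causes no drop.

A nonnegative combination of options is the value of a menu whose budget is the total weight. Any pointwise nonincreasing sequence of such combinations defines a contract, since adding the later menus to an earlier one leaves its value on $\mathbb R_+^2$ unchanged.

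The gains from options are determined by the numbers
\[
R_j=\sum_s(\lambda_1^s-\gamma^{-j}\lambda_0^s)^+\quad(j\ge0),\qquad
L_j=\sum_s(\gamma^{j}\lambda_0^s-\lambda_1^s)^+\quad(j\ge1).
\]
The ratio
\[
\eps=L_1/R_0
\]
measures the share of a period's information that comes from signals which move the belief toward state 0 by more than silence does.

\begin{lemma}[Gains from Options]\label{lem:options}
We have $J_t(\psi_j)=b_{t-1}R_{t-1-j}$ for $j<t$ and $J_t(\psi_j)=b_{t-1}L_{j-t+1}$ for $j\ge t$. The sequence $R_j$ is nonincreasing, and
\[
R_0\ge L_1/\gamma+v/2,\qquad R_j\ge R_0-\lambda jv,\qquad L_{j+1}\ge L_1-\lambda jv .
\]
In particular, $\eps\le1$ and $v\le2R_0$.
\end{lemma}

Define weights $w_0,w_1,\dots$ by
\begin{equation}\label{eq:w}
\sum_{j=0}^t w_jR_{t-j}=1\quad\text{for all }t\ge0,\qquad\text{and put}\quad A_n=\sum_{j<n}w_j .
\end{equation}
The \emph{ladder} $H_{t,n}=\sum_{j<n}w_j\beta_{t+j}$ places options at $n$ consecutive no-signal beliefs. Let
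\[
m=\min_{0\le t\le T}\mu_t(1-\mu_t),\qquad W=\max\{n\le T:\gamma^n\ge1/2\}\ge1 .
\]

\begin{lemma}[Ladders]\label{lem:ladder}
The weights $w_j$ are nonnegative, and $A_n\le 2(1+4\lambda n)/R_0$. If $n\le W$, then
\[
J_u(H_{t,n})\ge\tfrac12\mu_t(1-\mu_t)\,p_{u-1}\qquad\text{for }t<u\le t+n .
\]
Moreover, $B_1\le 28cA_W/m$.
\end{lemma}

\subsection{A Bound on Unrestricted Advice}

We now have two simple ways to implement full effort. The first is the static rule of Lemma \ref{lem:ladder}. The second, available when $L_1>0$, offers a multiple of option $t$ in each period $t$; it has no drops, and a budget of $2c/(mL_1)$ suffices. No contract improves on both by more than a constant factor.

\begin{proposition}[Two Contracts Suffice]\label{prop:benchmark}
In every environment in $\Env(\lambda)$ with $\lambda_0<\lambda_1$,
\[
B^*\ge\frac{c}{12m}\min\{A_W,\ 1/L_1\},
\]
where $1/0=\infty$.
\end{proposition}

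The proof, in Appendix \ref{apx:structure}, interpolates the continuation values $V_t$ of an arbitrary contract by a piecewise linear function. This function need not be convex. But when $L_1$ is small, its kinks must add up at least as fast as those of a suitable ladder, and the budget bounds their total. Combining Lemma \ref{lem:ladder} with Proposition \ref{prop:benchmark} gives
\begin{equation}\label{eq:static}
B_1/B^*\lesssim\max\{1,L_1A_W\}\lesssim1+\eps\lambda W .
\end{equation}

\section{Implementing Full Effort via Paired Deadlines}\label{sec:upper}

Throughout the rest of the paper, let
\[
\Lambda=\lambda T,\qquad G=\frac{\Lambda}{k}\Big(1+\frac{\Lambda}{k}\Big).
\]

\begin{theorem}[Paired Deadlines]\label{thm:upper}
Let $0<\lambda\le1/2$ and $1\le k\le T$. In every environment in $\Env(\lambda)$,
\[
\frac{B_k}{B^*}\lesssim1+\min\Big\{\eps\Lambda,\ \frac{G}{\max\{\eps,\lambda\}}\Big\}.
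\]
\end{theorem}

The first term is achieved by a scoring rule, by \eqref{eq:static}. For the second, divide the horizon into cycles of length $d\approx2T/k$. Place one date at the end of each cycle and another $g$ periods later, where
\[
g=\min\{d,\ \lceil\eps/(4\lambda)\rceil\}.
\]
When $\lambda\ge1/4$ and $\eps>0$ we have $g=1$, so the calendar consists of consecutive pairs and does not depend on the environment. In the cases where a scoring rule does not already meet the bound, the contract is built in two steps.

\medskip
\noindent\textbf{Step One: Paying for effort.} In each cycle, offer a ladder along the beliefs of that cycle. Its gains cover the cost of effort. At the end of the cycle, replace it with the next ladder. The budget is then that of a single ladder, but every replacement causes a drop.

\medskip
\noindent\textbf{Step Two: Paying for the drops.} In every period, also offer a large multiple of option $e$, where $e$ is the next reporting date. This option is always withdrawn before the no-signal belief passes $\mu_e$, so it causes no drop of its own. In the $g$ periods between the dates of a pair, $\mu_e$ is close to the current belief. The gains in those periods pay for the drop at the first date.

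\medskip
Appendix \ref{apx:upper} contains the calculation.

\section{Insufficiency of Few or Evenly Spaced Deadlines}\label{sec:lower}

In the worst case, no other placement of $k$ dates does better by more than a constant factor.

\begin{theorem}[Worst-case Premium]\label{thm:worst}
Let $0<\lambda\le1/2$ and $1\le k\le T$. Then
\[
\sup_{\Env(\lambda)}\frac{B_k}{B^*}\ \asymp\ 1+\min\Big\{\Lambda,\ \sqrt{\Lambda G},\ \frac G\lambda\Big\}.
\]
In particular, $\sup_{\Env(1/2)}B_k/B^*\asymp\min\{T,(T/k)^2\}$.
\end{theorem}

When periods are short enough that $\lambda\le k^{-1/2}$, the last term of the minimum can be omitted. For $\Lambda\ge1$ the theorem then reads as follows.
\[
\begin{array}{l|cccc}
\text{number of dates}& k\le\sqrt\Lambda&\sqrt\Lambda\le k\le\Lambda&\Lambda\le k\le\Lambda^2&k\ge\Lambda^2\\[2pt]\hline
\rule{0pt}{14pt}\text{order of worst-case premium}&\Lambda&\Lambda^{3/2}/k&\Lambda/\sqrt k&1
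\end{array}
\]

The next result shows what is lost by keeping all dates apart.

\begin{theorem}[Evenly Spaced Deadlines]\label{thm:even}
Let $0<\lambda\le1/2$ and $T\ge1$.
\begin{enumerate}
\item There is an environment in $\Env(\lambda)$ in which every calendar whose gaps are all at least $d$ satisfies $B_\Cal/B^*\gtrsim\min\{\Lambda,\ e^{\lambda d/20}\}$.
\item In every environment in $\Env(\lambda)$, every calendar whose gaps are all at most $d$ satisfies $B_\Cal/B^*\lesssim\min\{1+\Lambda,\ d\,4^{\lambda d}\}$.
\end{enumerate}
\end{theorem}

For example, take $\lambda=1/2$, a large $T$, and the environment of Part 1. A date every $40\log T$ periods leaves a premium of order $T$. By Theorem \ref{thm:upper}, the same number of dates arranged in pairs gives a premium of order at most $(\log T)^2$.

Both lower bounds come from one family of environments. Fix integers $1\le\ell\le\rho$ with $\rho\ge6$, and put $\pi=1/(2\rho+2-\ell)$. There are two signals, $\mathsf L$ and $\mathsf R$. Give each outcome of a period's work a base probability and a \emph{step}:
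\[
\begin{array}{l|ccc}
\text{outcome }s&\text{no signal}&\mathsf L&\mathsf R\\\hline
\text{base probability }\pi_s&q=1-3\pi&\pi&2\pi\\
\text{step }\xi_s&1&1+\ell&-\rho
\end{array}
\]
The choice of $\pi$ makes the mean step zero. For small $\delta>0$, the \emph{weak-signal environment} is
\[
D=\tfrac12,\qquad\lambda_0^s=\pi_s(1+2\delta\xi_s),\qquad\lambda_1^s=\pi_s(1-2\delta\xi_s),\qquad c=\delta\pi\ell .
\]
It has $\lambda_0<\lambda_1=3\pi+2q\delta<3/\rho$ once $\delta$ is small.

\begin{proposition}[Weak Signals]\label{prop:weak}
Fix $T$, $\ell$ and $\rho$. For all sufficiently small $\delta$:
\begin{enumerate}
\item $B^*\le2$.
\item Every calendar with at most $k$ dates satisfies
\[
B_\Cal\gtrsim\min\Big\{\frac{\ell T}{\rho^2},\ \frac{T}{k\ell}\Big(1+\frac{T}{k\rho}\Big)\Big\}.
\]
\item If $\ell=\rho$, every calendar whose gaps are all at least $d\ge40\rho$ satisfies $B_\Cal\gtrsim\min\{T/\rho,\ e^{d/(5\rho)}\}$.
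\end{enumerate}
\end{proposition}

To see the idea, let $\ell=\rho=6$. The agent's expected reward is a convex function of his belief, and the budget $B$ bounds its slope. Effort requires curvature, so the slope builds up as the belief drifts. If it is never reset, $B$ must be of order $T$. Resetting the slope built up over $d$ periods lowers the function by order $d^2$, in units of one period's cost, and the agent must be compensated. The main step of the proof shows that each deadline, wherever it is placed, can fund compensation of order at most $B$. With $k$ deadlines and $d=T/k$, this gives $kd^2\lesssim kB$. Appendix \ref{apx:lower} proves the proposition and deduces Theorem \ref{thm:worst} and Part 1 of Theorem \ref{thm:even}.

\section{Additional Observations and Final Thoughts}

\subsection{The Length of the Search}

\citet{LL} fix the budget and maximize the stopping time. The results above can be put in those terms.

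\begin{corollary}[Longest Search]\label{cor:length}
There is an absolute constant $K_0$ such that the following holds for $K\ge K_0$ and $1\le k\le T$. Let $\tau$ be the largest stopping time that a contract with at most $k$ dates and budget $KB^*$ can induce. Then
\[
\min_{\Env(1/2)}\tau\ \asymp\ \min\{T,\ K+k\sqrt K\}.
\]
\end{corollary}

In the worst case, then, each additional date buys order $\sqrt K$ periods of search.

\subsection{When the Premium Matters}

A large premium requires a search that continues well beyond the time by which a signal would normally have arrived.

\begin{corollary}[Unlikely Histories]\label{cor:tail}
There is an absolute constant $C$ such that, in every environment in $\Env(1/2)$,
\[
B_1\le C\big(1+\log(1/p_T)\big)B^* .
\]
Moreover, for every $K>0$ there is a scoring rule with budget $KB^*$ under which the agent quits before $T$ without a signal with probability at most $6e^{-K/C}$.
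\end{corollary}

A designer who can accept a fixed small chance of premature quitting thus loses only a bounded factor by asking for a single report. The calendar matters most when the search must be exhaustive.

\subsection{Final Remarks}

In this model a deadline both frees part of the budget and tempts the agent to quit. The temptation explains why few deadlines achieve little in the worst case, and why a second deadline shortly after the first achieves much more than one placed far away.

The results identify orders of magnitude, and I have not tried to optimize the constants. They assume a binary state, constant costs and arrival probabilities, and deterministic contracts. The bound $\lambda\le1/2$ is used in the upper bounds, and I have not treated arrival probabilities close to one. It is also open whether dates announced at random, or signals that can arrive repeatedly, change the rates.

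\appendix

\section{The Structure of Incentives}\label{apx:structure}

Two facts are used repeatedly. First, $\mu_t(1-\mu_{t+W})=\gamma^{-W}\mu_{t+W}(1-\mu_t)$, and $\mu_t$ is decreasing. Hence, for every $t\ge0$,
\begin{equation}\label{eq:window}
\mu_i(1-\mu_j)\le2\mu_{i'}(1-\mu_{j'})\qquad\text{for all }i,j,i',j'\in[t,t+W].
\end{equation}
Second, for any numbers $\nu_j$ with partial sums $N_t=\sum_{j<t}\nu_j$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{j<t}\nu_jR_{t-1-j}=R_0N_t-\sum_{i=1}^{t-1}(R_{i-1}-R_i)N_{t-i}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:options}]
If $j\ge t$, then $\psi_j$ vanishes at $x_{t-1}$ and $x_t$, and $\psi_j(y^s_t)=b_{t-1}(\gamma^{j-t+1}\lambda_0^s-\lambda_1^s)^+$. If $j<t$, replace $\psi_j$ by $(b-o_ja)^+$, which differs from it by a linear function. The new function vanishes at $x_{t-1}$ and $x_t$, and equals $b_{t-1}(\lambda_1^s-\gamma^{-(t-1-j)}\lambda_0^s)^+$ at $y^s_t$. This gives both formulas. Monotonicity of $R_j$ is immediate. Next,
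\[
R_0=\sum_s(\lambda_0^s-\lambda_1^s)^++(\lambda_1-\lambda_0)\ge L_1/\gamma+q_0v,
\]
and $q_0\ge1/2$. Finally, $1-\gamma^j\le jv$, so
\[
R_j\ge\sum_s(\gamma^j\lambda_1^s-\lambda_0^s)^+\ge R_0-jv\lambda_1,\qquad L_{j+1}\ge L_1-jv\lambda_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ladder}]
We have $w_0=1/R_0$. Subtracting consecutive equations in \eqref{eq:w} gives $R_0w_t=\sum_{j<t}w_j(R_{t-1-j}-R_{t-j})$ for $t\ge1$, so $w_t\ge0$ by induction. By Lemma \ref{lem:options}, $R_j\ge R_0/2$ for $j\le1/(4\lambda)$. Hence \eqref{eq:w} implies that any $\lfloor1/(4\lambda)\rfloor+1$ consecutive weights sum to at most $2/R_0$. At most $1+4\lambda n$ such groups cover $w_0,\dots,w_{n-1}$, which proves the bound on $A_n$.

Let $n\le W$ and $u=t+i+1$ with $0\le i<n$. Discard the nonnegative gains from the options with $j>i$, and use \eqref{eq:window} and \eqref{eq:w}:
\[
J_u(H_{t,n})\ge p_{u-1}\sum_{j\le i}\mu_{t+i}(1-\mu_{t+j})\,w_jR_{i-j}\ge\tfrac12\mu_t(1-\mu_t)p_{u-1}.
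\]

Now consider the static contract $\sum_t 2cH_{t,W}/(\mu_t(1-\mu_t))$, where $t$ ranges over the multiples of $W$ in $[0,T)$. Its gain covers the cost in every period, so it implements full effort by \eqref{eq:slack}. If $W=T$, its budget is at most $2cA_W/m$. Otherwise $\gamma^{2W}\le\gamma^{W+1}<1/2$. We have $1/(\mu_t(1-\mu_t))=2+o_t+1/o_t\le2(o_t+1/o_t)$, and both $o_t$ and $1/o_t$ are at most $1/m$. Summing two geometric series bounds the budget by
\[
2cA_W\cdot\frac{4}{m(1-2^{-1/2})}\le\frac{28cA_W}{m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:benchmark}]
Take a contract with budget $B$ that implements full effort. I will show that
\begin{equation}\label{eq:key}
c\le2B\mu_u(1-\mu_{u+n})\,(L_1+2/A_n)\qquad\text{whenever }0\le u<u+n\le T .
\end{equation}
Taking $n=W$ and an interval $[u,u+W]$ that contains a date at which $m$ is attained, \eqref{eq:window} then gives $c\le4mB(L_1+2/A_W)\le12mB\max\{L_1,1/A_W\}$, as required. The menus $\M_{u+1},\dots,\M_T$ implement full effort from the prior $\mu_u$, so it suffices to prove \eqref{eq:key} for $u=0$.

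For $1\le t\le T$, define $z_t=(z_{t,0},z_{t,1})$ by $z_t\cdot x_{t-1}=V_{t-1}$ and $z_t\cdot x_t=V_t$. This is possible because $\gamma<1$. Define $z_0$ by $z_{0,1}=h_1(0,1)$ and $z_0\cdot x_0=V_0$. Then $z_{0,1}\le B$. Also $z_{0,0}\ge0$, because $V_0\ge h_1(x_0)\ge b_0h_1(0,1)$. Since $z_{j+1}-z_j$ is orthogonal to $x_j$, it equals $\nu_j(o_j,-1)$ for some real $\nu_j$. With $N_t=\sum_{j<t}\nu_j$, for $t\ge1$,
\begin{equation}\label{eq:z}
z_{t,1}\le B-N_t,\qquad z_{t,0}\ge\sum_{j<t}\nu_jo_j=o_{t-1}N_t+\sum_{j=1}^{t-1}(o_{j-1}-o_j)N_j .
\end{equation}

\medskip
\noindent\textbf{Step One: $z_{n,0}\le B$ and $z_{n,1}\ge-B$.}
Consider the plan that the agent follows after $n$ periods without a signal. Let $\bar r_\theta$ be its expected reward in state $\theta$, net of the remaining effort costs, so that $V_n=\bar r\cdot x_n$. Clearly $\bar r_0\le B$. Since $V_n\ge0$, the expected remaining cost at belief $\mu_n$ is at most $B$. It is no larger in state 1, where signals arrive faster. Hence $\bar r_1\ge-B$.

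After $n-1$ periods without a signal, the agent could run this plan one period early. The rewards it selects are available because menus are nested. This strategy stops by period $T-1$, so \eqref{IC} at $T-1$ gives $\bar r\cdot x_{n-1}\le V_{n-1}$. Thus $z_n-\bar r$ is orthogonal to $x_n$ and has nonnegative inner product with $x_{n-1}$. It is therefore a nonnegative multiple of $(-o_n,1)$, which proves the claim.

\medskip
\noindent\textbf{Step Two: comparison with a ladder.}
Put $\omega=\min\{1,1/o_n\}\le2(1-\mu_n)$ and $\eta=c/\mu_0-B\omega L_1$. If $\eta\le0$, then \eqref{eq:key} holds. Suppose $\eta>0$. I claim that $N_t\ge\eta A_t$ for $1\le t\le n$.

Fix $t$ and assume the claim for all smaller indices. Let
\[
N_t^-=\max\{-N_t,0\},\qquad\kappa=B\omega+N_t^-/\gamma,\qquad z'=z_t+\kappa(o_t,-1).
\]
By \eqref{eq:z}, if $\omega=1$ then $z'_1\le0$. If instead $\omega=1/o_n$, then $z'_0\ge o_{t-1}(N_t+N_t^-)+B\ge B$. Define
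\[
F(x)=z_0\cdot x+\sum_{j<t}\nu_j\psi_j(x)+\kappa\psi_t(x).
\]
The rays through $(0,1),x_0,\dots,x_t,(1,0)$ divide $\mathbb R^2_+$ into cones. On these cones $F$ is linear, with coefficient vectors $z_0,z_1,\dots,z_t,z'$ in that order.

We have $F\ge h_t$ on each of the rays. Indeed, $F(0,1)=h_1(0,1)\ge h_t(0,1)$, and $F(x_j)=V_j\ge h_j(x_j)\ge h_t(x_j)$ for $j\le t$. For the last ray, let $r\in\M_t$. If $z_0'\ge B$ then $z'_0\ge r_0$. If $z_1'\le0$, then $z'\cdot x_t=V_t\ge r\cdot x_t$ again forces $z'_0\ge r_0$. Since $h_t$ is convex and positively homogeneous, $F\ge h_t$ on all of $\mathbb R_+^2$.

By the definition of $V_{t-1}$ and Lemma \ref{lem:options},
\[
cp_{t-1}\le J_t(F)=b_{t-1}\Big(\sum_{j<t}\nu_jR_{t-1-j}+\kappa L_1\Big).
\]
Divide by $b_{t-1}$, and use $\mu_{t-1}\le\mu_0$ and \eqref{eq:parts}:
\[
R_0N_t+\frac{L_1}{\gamma}N_t^-\ \ge\ \eta+\sum_{i=1}^{t-1}(R_{i-1}-R_i)N_{t-i}\ \ge\ \eta R_0A_t .
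\]
The last inequality uses the induction hypothesis and \eqref{eq:parts} for the weights $w_j$. Since $R_0>L_1/\gamma$, the left side would be nonpositive if $N_t\le0$. So $N_t^-=0$ and $N_t\ge\eta A_t$, proving the claim.

Finally, Step One and \eqref{eq:z} give $N_n\le2B$ and $o_nN_n\le B$. Hence $\eta A_n\le N_n\le2B\omega$, that is, $c\le\mu_0B\omega(L_1+2/A_n)$. This proves \eqref{eq:key}.
\end{proof}

\section{Upper Bounds}\label{apx:upper}

Both proofs in this appendix start from the same reduction. Let $d\ge1$ be an integer. If $L_1A_W\le1$ or $d>W$, then by \eqref{eq:static} a scoring rule, which uses every calendar, has premium $\lesssim1+\lambda d$. Otherwise, by Proposition \ref{prop:benchmark},
\begin{equation}\label{eq:case}
d\le W,\qquad L_1>0,\qquad B^*\ge\frac{c}{12mL_1}.
\end{equation}
Given a calendar, let $e(t)$ denote its first date at or after $t$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
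The bound $1+\eps\Lambda$ follows from \eqref{eq:static}. For the other bound, let $d=\lceil T/\lceil k/2\rceil\rceil\le4T/k$. Since $\lambda d\le4G$ and $\max\{\eps,\lambda\}\le1$, we may assume \eqref{eq:case}.

Let $n=\lceil T/d\rceil\le\lceil k/2\rceil$ and $g=\min\{d,\lceil\eps/(4\lambda)\rceil\}$. Put $\tau_0=0$ and $\tau_i=T-(n-i)d$ for $1\le i\le n$. The calendar consists of $T$ and the dates $\tau_i$ and $\tau_i+g$ for $1\le i<n$. It has at most $2n-1\le k$ dates. Define
\[
h_t=\frac{2c}{m}H_{\tau_i,d}+Q\beta_{e(t)}\quad\text{for }\tau_i<t\le\tau_{i+1},\qquad Q=\frac{11cA_d\,dv}{mgL_1}.
\]
This sequence is nonincreasing and changes only after reporting dates.

\medskip
\noindent\textbf{Step One.} By Lemma \ref{lem:ladder}, the gain from the first term is at least $cp_{t-1}$ in every period $t$.

\medskip
\noindent\textbf{Step Two.} The second term causes no drops. The first causes a drop only at dates $t=\tau_i$ with $1\le i<n$. For $\tau_{i-1}\le j\le t$, \eqref{eq:window} gives
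\[
\beta_j(x_t)-b_t=p_t(\mu_j-\mu_t)=p_t\mu_j(1-\mu_t)(1-\gamma^{t-j})\le2b_t(1-\mu_t)\,dv,
\]
while $\beta_j(x_t)=b_t$ for $j\ge t$. So the drop at $t$ is at most $(4c/m)A_d\,dv\,b_t(1-\mu_t)$.

Since $g-1<\eps/(4\lambda)$ and $v\le2L_1/\eps$, Lemma \ref{lem:options} gives $L_j\ge L_1/2$ for $j\le g$. Also $q_1^{g-1}\ge1-\lambda(g-1)\ge3/4$. The gains from $Q\beta_{t+g}$ in periods $t+1,\dots,t+g$ therefore total
\[
Q(1-\mu_{t+g})\sum_{j=1}^gb_{t+g-j}L_j\ \ge\ \tfrac38\,QgL_1\,b_t(1-\mu_t),
\]
which exceeds the drop. These periods come after $t$ and are disjoint for different $i$. By \eqref{eq:slack}, the contract implements full effort.

Its budget is $2cA_d/m+Q$. Using \eqref{eq:case}, $L_1\le R_0$, $v\le2R_0$ and Lemma \ref{lem:ladder},
\[
\frac{B_k}{B^*}\le12A_d\Big(2L_1+\frac{11dv}{g}\Big)\lesssim(1+\lambda d)\frac dg
\lesssim(1+\lambda d)\Big(1+\frac{\lambda d}{\max\{\eps,\lambda\}}\Big).
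\]
As $\lambda d\le4\Lambda/k$, the right side is $\lesssim1+G/\max\{\eps,\lambda\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:even}, Part 2]
The bound $1+\Lambda$ follows from \eqref{eq:static}. For the other we may take $d$ to be an integer and assume \eqref{eq:case}. Let $h_t=Q\beta_{e(t)}$ with $Q=2cd\,4^{\lambda d}/(mL_1)$. There are no drops. If $e$ is a reporting date, then by \eqref{eq:window} the gain in period $e$ is
\[
Qb_{e-1}(1-\mu_e)L_1\ge\tfrac12QmL_1p_{e-1}=cd\,4^{\lambda d}p_{e-1}.
\]
Since $p_t\ge(1-\lambda)p_{t-1}\ge4^{-\lambda}p_{t-1}$, this covers the costs of all periods $t$ with $e(t)=e$. By \eqref{eq:slack} the contract implements full effort, and $Q/B^*\le24d\,4^{\lambda d}$.
\end{proof}

\section{Lower Bounds}\label{apx:lower}

\subsection{The Weak-signal Limit}

Put $c_0=\pi\ell$, and note that $1/(3\rho)\le\pi\le1/(\rho+2)$. For $f:\mathbb R\to\mathbb R$, let
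\[
I_t(f)=qf(t)+\pi f(t+\ell)+2\pi f(t-1-\rho)-f(t-1).
\]
A \emph{limit contract} on $\Cal$ with slope bound $B$ consists of convex functions $f_0=f_1\ge f_2\ge\dots\ge f_T$ on $\mathbb R$ with slopes in $[0,B]$, and numbers $\sigma_0,\dots,\sigma_T\ge0$ with $\sigma_T=0$. Writing $\Delta_t=f_t-f_{t+1}$, we require that $\Delta_t=0$ for $t\notin\Cal$ and that
\begin{equation}\label{eq:rec}
\sigma_{t-1}+\Delta_{t-1}(t-1)=I_t(f_t)-c_0+q\sigma_t\qquad(1\le t\le T).
\end{equation}

\begin{lemma}[Passing to the Limit]\label{lem:limit}
Suppose that, along a sequence $\delta\to0$, contracts with budget $B/2$ use $\Cal$ and implement full effort in the weak-signal environment. Then there is a limit contract on $\Cal$ with slope bound $B$.
\end{lemma}

\begin{proof}
Measure the belief $\mu$ by $y=(1/2-\mu)/\delta$, which is a martingale. By Bayes' rule, the value of $y$ after any history converges to the sum of that history's steps. The probability of the history converges to the product of its base probabilities. Define
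\[
f^\delta_t(y)=\frac{h_t(\tfrac12+\delta y,\tfrac12-\delta y)-h_1(\tfrac12,\tfrac12)}{\delta}+\frac B2y\qquad(y\in\mathbb R).
\]
These functions are convex, have slopes in $[0,B]$, are nonincreasing in $t$, and change only after dates in $\Cal$.

Since $f_1^\delta(0)=0$, they are bounded above on compact sets, uniformly in $\delta$. By \eqref{IC} at date 0, the expectation of $f^\delta_t(y)$ at the time and belief at which the search ends is nonnegative. The search ends without a signal with probability at least $2^{-T}$. So $f_T^\delta$, and hence every $f_t^\delta$, is also uniformly bounded below on compact sets. By the Arzel\`a--Ascoli theorem, along a subsequence each $f_t^\delta$ converges locally uniformly to some $f_t$.

Let $\sigma^\delta_t=(V_t-h_t(x_t))/(\delta p_t)\ge0$. By \eqref{eq:slack}, $\sigma_T^\delta=0$ and
\[
\sigma^\delta_{t-1}+\frac{(h_{t-1}-h_t)(x_{t-1})}{\delta p_{t-1}}=\frac{J_t(h_t)}{\delta p_{t-1}}-c_0+\frac{p_t}{p_{t-1}}\sigma^\delta_t .
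\]
The three fractions converge to $\Delta_{t-1}(t-1)$, $I_t(f_t)$ and $q$. By backward induction the numbers $\sigma_t^\delta$ converge, and the limits satisfy \eqref{eq:rec}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:weak}}

For Part 1, take $h_t=2\beta_t$. There are no drops. Since $L_1=4\pi\ell\delta+O(\delta^2)$,
\[
J_t(h_t)/p_{t-1}=2\mu_{t-1}(1-\mu_t)L_1=2c+O(\delta^2)\ge c
\]
for small $\delta$.

There are finitely many calendars. By Lemma \ref{lem:limit}, it therefore suffices to prove the bounds of Parts 2 and 3 for the slope bound $B$ of a limit contract. Fix a limit contract, write $f'$ for the right derivative of $f$, and define
\[
\Phi_t(f)=qf(t)+\pi\sum_{j=0}^{\ell}f(t+j)-2\pi\sum_{j=1}^{\rho}f(t-j).
\]
Then $I_t=\Phi_t-\Phi_{t-1}$. The coefficients of $\Phi_t$ sum to zero, so
\[
\Phi_t(f)=\pi\sum_{j=1}^\ell\big[f(t+j)-f(t)\big]+2\pi\sum_{j=1}^\rho\big[f(t)-f(t-j)\big].
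\]
For convex $f$, this lies between $\chi f'(t-\rho)$ and $\chi f'(t+\rho)$, where $\chi=\pi\ell(\ell+1)/2+\pi\rho(\rho+1)\le2\rho$.

Now let $t_{i-1}\le u<u'\le t_i$, and let $f=f_{t_i}$ be the function in force in periods $t_{i-1}+1,\dots,t_i$. The preceding bounds give the first of the following inequalities, and summing \eqref{eq:rec} gives the second:
\begin{gather}
\sum_{t=u+1}^{u'}I_t(f)\le2\rho\big[f'(u'+\rho)-f'(u-\rho)\big],\label{eq:curv}\\
\Delta_u(u)+c_0(u'-u)\le\sum_{t=u+1}^{u'}I_t(f)+\sigma_{u'}.\label{eq:block}
\end{gather}

\medskip
\noindent\textbf{Step One: what the deadlines can fund.}
Put
\[
\Sigma=\sum_{t=1}^T\sigma_t,\qquad Z=\frac1\rho\sum_{t=1}^{T-1}\sum_{j=1}^\rho\Delta_t(t-j).
\]
Summing \eqref{eq:rec} over all periods gives
\[
\sigma_0+3\pi\Sigma+c_0T=\Phi_T(f_T)-\Phi_0(f_1)+\sum_{t=1}^{T-1}\big[\Phi_t(\Delta_t)-\Delta_t(t)\big].
\]
The first two terms on the right contribute at most $2\rho B$. Each $\Delta_t$ is nonnegative and $B$-Lipschitz, so $\Delta_t(t+j)\le\Delta_t(t-j)+2Bj$. Since $\ell\le\rho$ and $q+\pi\le1$,
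\[
\Phi_t(\Delta_t)-\Delta_t(t)\le\pi\ell(\ell+1)B-\pi\sum_{j=1}^\rho\Delta_t(t-j).
\]
Fewer than $k$ of the functions $\Delta_t$ are nonzero. Therefore
\begin{equation}\label{eq:fund}
c_0T+\frac\Sigma\rho+\frac Z3\le2B\Big(\rho+\frac{k\ell^2}{\rho}\Big).
\end{equation}
As $c_0\ge\ell/(3\rho)$, this gives $B\gtrsim\min\{\ell T/\rho^2,\ T/(k\ell)\}$. Part 2 follows when $T<10k\rho$.

\medskip
\noindent\textbf{Step Two: what long gaps cost.}
Suppose $T\ge10k\rho$, and let $n=\lfloor T/(10k)\rfloor\ge\rho$. Define
\[
\Theta_t(f)=\frac1{\rho n}\sum_{j=1}^\rho\big[f(t-j)-f(t-j-n)\big].
\]
For convex $f$, this is nondecreasing in $t$ and lies between $f'(t-\rho-n)$ and $f'(t)$. Let $m_i=\Theta_{t_i}(f_{t_i})-\Theta_{t_{i-1}}(f_{t_i})\ge0$. Since $\Delta_t\ge0$,
\[
\sum_im_i=\Theta_T(f_T)-\Theta_0(f_1)+\sum_{t=1}^{T-1}\Theta_t(\Delta_t)\le B+\frac Zn .
\]
I claim that, for each $i$,
\[
c_0(t_i-t_{i-1}-5n)\le2\rho m_i+\frac1n\sum_{t_{i-1}<t\le t_i}\sigma_t .
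\]
This is trivial if the gap is at most $5n$. Otherwise apply \eqref{eq:curv} and \eqref{eq:block} with $u=t_{i-1}+\rho$ and $u'=t_i-2\rho-n-j$, for $0\le j<n$. Then $u'-u\ge t_i-t_{i-1}-5n$ and $f'(u'+\rho)-f'(u-\rho)\le m_i$. Averaging over $j$ proves the claim.

Summing over $i$, and using $5kn\le T/2$ and then \eqref{eq:fund}, gives
\[
\frac{c_0T}2\le2\rho B+\frac{2\rho Z+\Sigma}{n}\le2\rho B+\frac{12B(\rho^2+k\ell^2)}{n}\le14\rho B+\frac{240k^2\ell^2B}{T}.
\]
The last step uses $n\ge\rho$ and $n\ge T/(20k)$. Hence $B\gtrsim\min\{\ell T/\rho^2,\ T^2/(k^2\rho\ell)\}$, which completes Part 2.

\medskip
\noindent\textbf{Step Three: calendars without short gaps.}
Now let $\ell=\rho$, so that $c_0=\rho/(\rho+2)\ge3/4$, and let all gaps be at least $d\ge40\rho$. Put $n=\lfloor d/4\rfloor\ge10\rho$ and $n_i=\lfloor(t_i-t_{i-1})/4\rfloor\ge n$. We have $q^{-n}\ge e^{3\pi n}\ge e^{d/(5\rho)}$. So it suffices to show that $q^nB\le1$ implies $B\ge T/(40\rho)$.

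Suppose $q^nB\le1$. The step has mean zero and its positive part has mean $2\pi\rho$, so $0\le I_t(f_t)\le2\pi\rho B$. By \eqref{eq:rec} and backward induction, $\sigma_t\le\rho B$ for all $t$.

Fix $i$, write $u=t_{i-1}$ and $f=f_{t_i}$, and set
\[
\alpha_i=f'(u+2n_i+\rho),\qquad M_i=\alpha_i-f'(u-\rho).
\]
Iterating \eqref{eq:rec} gives $\sigma_{u+n_i}\le\sum_{t=u+n_i+1}^{u+2n_i}I_t(f)+q^{n_i}\rho B$. Combine this with \eqref{eq:block} for $u'=u+n_i$, and then use \eqref{eq:curv} for $u'=u+2n_i$:
\[
\Delta_u(u)+c_0n_i\le2\rho M_i+\rho .
\]
It follows that $M_i\ge n_i/(4\rho)\ge1$ and $\Delta_u(u)\le3\rho M_i$.

For $i\ge2$, let $\tilde f=f_{t_{i-1}}\ge f$ be the previous function. Since $u-n\ge t_{i-2}+2n_{i-1}+\rho$, convexity gives
\begin{align*}
n\alpha_{i-1}\le\tilde f(u)-\tilde f(u-n)&\le\Delta_u(u)+f(u)-f(u-n)\\
&\le3\rho M_i+\rho\alpha_i+(n-\rho)(\alpha_i-M_i)=n\alpha_i-(n-4\rho)M_i .
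\end{align*}
Thus $\alpha_i\ge\alpha_{i-1}+M_i/2$. Also $\alpha_1\ge M_1$ and $n_i\ge(t_i-t_{i-1})/5$. Since all slopes are at most $B$, we get $B\ge\frac12\sum_iM_i\ge T/(40\rho)$. This proves Part 3.\qed

\subsection{Proofs of the Theorems}

Take $\rho=\lceil3/\lambda\rceil$. Then $6\le\rho\le4/\lambda$, and the weak-signal environment belongs to $\Env(\lambda)$ for small $\delta$.

\begin{proof}[Proof of Theorem \ref{thm:worst}]
Comparing $\sqrt{G/\Lambda}$ with $\lambda$ and 1 shows that
\[
\max_{\lambda\le\zeta\le1}\min\{\zeta\Lambda,\ G/\zeta\}=\min\{\Lambda,\ \sqrt{\Lambda G},\ G/\lambda\}.
\]
The upper bound follows from Theorem \ref{thm:upper} with $\zeta=\max\{\eps,\lambda\}$. For the lower bound, let $\zeta$ attain the maximum and put $\ell=\lceil\zeta\rho\rceil$, so that $\zeta\le\ell/\rho\le2\zeta$ and $\ell\le\rho$. Parts 1 and 2 of Proposition \ref{prop:weak} give $B_k/B^*\gtrsim\min\{\zeta\Lambda,G/\zeta\}$. Every premium is also at least 1. For $\lambda=1/2$, use $G\asymp(T/k)^2$ and $\sqrt{\Lambda G}\ge\min\{\Lambda,G\}$.
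\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:even}, Part 1]
Take $\ell=\rho$. If $d\ge40\rho$, apply Parts 1 and 3 of Proposition \ref{prop:weak}. Otherwise $e^{\lambda d/20}\le e^8$, and the bound holds because the premium is at least 1.
\end{proof}

\section{Additional Observations}

Inequality \eqref{eq:key} holds on every subinterval of $[0,T]$. So for any $n\le T$, Proposition \ref{prop:benchmark} remains true when $m$ and $W$ are computed for the horizon $n$ while $B^*$ still refers to the horizon $T$. Consequently \eqref{eq:static} and Theorem \ref{thm:upper}, with $n$ in place of $T$, bound the budget needed for $n$ periods of effort relative to this same $B^*$. Keeping the last menu available until $T$ adds no dates and gives a stopping time of at least $n$.

\begin{proof}[Proof of Corollary \ref{cor:length}]
By the preceding remark, applied with $\min\{k,n\}$ dates, there is an absolute constant $K_0$ such that a budget of $K_0\min\{n,\max\{1,n/k\}^2\}B^*$ induces at least $n$ periods of effort. For $K\ge K_0$, this is at most $KB^*$ whenever $n\le\max\{K/K_0,\ k\sqrt{K/K_0}\}$. This gives the lower bound on $\tau$.

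For the upper bound, take the weak-signal environment with $\ell=\rho=6$, and with $\delta$ small enough that Proposition \ref{prop:weak} applies to every horizon up to $T$. Consider a contract with at most $k$ dates, budget $KB^*\le2K$, and stopping time $\tau\ge1$. Its first $\tau$ menus implement full effort for the horizon $\tau$ with at most $k$ dates. Hence $K\gtrsim\min\{\tau,(\tau/k)^2\}$, and so $\tau\lesssim K+k\sqrt K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tail}]
Let $1\le n\le T$, and apply \eqref{eq:static} for the horizon $n$ with $\lambda=\lambda_1$. We have $\lambda_1\le\lambda_0+v$, $vW\le\log2$ and $p_n\le e^{-\lambda_0n}$. Hence $\lambda_1W\le\log(2/p_n)$. So, for an absolute constant $C$, a scoring rule with budget $C(1+\log(1/p_n))B^*$ induces at least $n$ periods of effort. Taking $n=T$ gives the first claim.

The second claim is trivial if $K<C$. Otherwise let $n\in\{0,\dots,T\}$ be the largest integer with $C(1+\log(1/p_n))\le K$. If $n=T$, the agent never quits early. If $n<T$, he does so with probability at most $p_n\le2p_{n+1}\le2e^{1-K/C}\le6e^{-K/C}$.
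\end{proof}

\end{document}
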